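\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dfF}{\mathsf{df}_{\mathrm{F}}}
\newcommand{\dfR}{\mathsf{df}_{\mathrm{R}}}
\newcommand{\dfI}{\mathsf{df}_{\mathrm{R}}^{\,\mathrm{i}}}
\newcommand{\errR}{\mathsf{err}_{\mathrm{R}}}
\newcommand{\errT}{\mathsf{err}_{\mathrm{T}}}
\newcommand{\optR}{\mathsf{opt}_{\mathrm{R}}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\ob}{\overline{b}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\snl}{\sigma^2_{\mathrm{nl}}}

\title{A Short Proof of the Asymptotics of Random-X Degrees of Freedom for
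Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-X degrees of freedom, introduced by Patil, Du, and Tibshirani (2024),
measures the complexity of a predictor through the gap between its errors on
new data and on training data. Their main theorem computes this quantity for
ridge regression when the dimension is proportional to the sample size and the
regression function may be nonlinear. We give a short, self-contained proof.
Pairing the normal equations with one well-chosen vector and leaving out one
sample produces a linear equation for the prediction error, whose solution is
the desired formula. Signal, noise, and misspecification are never separated,
and no deterministic equivalent for a product of two resolvents is needed. The
argument uses only four moments and gives an error of order $n^{-1/2}$.
\end{abstract}

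\section{Introduction}

A predictor usually does better on its training data than on new data, and the
size of the gap, called optimism, reflects how complex the predictor is.
Classical degrees of freedom measures this gap with the features held fixed.
\citet{pdt} proposed two versions in which the test features are drawn afresh:
an \emph{emergent} version, computed on the actual responses, and an
\emph{intrinsic} version, computed on pure noise.

The main theoretical result of their paper, in its Section 5.1, gives the
asymptotics of all three quantities for ridge regression. It allows a general
covariance, non-Gaussian features, and an arbitrary nonlinear regression
function. Their proof (Appendix B.2) splits the optimism into a variance term
and three bias terms: linear, nonlinear, and cross. These are evaluated with
three imported deterministic equivalents for resolvents, two of them of second
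order. Two further lemmas from \citet{patildu} are needed because the nonlinear
part of the response is uncorrelated with the features but not independent of
them.

The answer is simpler than this calculation suggests. It says that the
prediction error $\errR$ and the training error $\errT$ satisfy
\begin{equation}
\label{eq:preview}
\errT \approx \theta^2 \, \errR, \qquad \errR \approx R(\ob) + V_n \, \errR,
\end{equation}
where $\theta$ and $V_n$ are explicit scalars and $R(\ob)$ is the risk of a
population ridge fit. We prove these two relations directly. The joint law of a
feature vector $x$ and its response $y$ enters only through $\EE[xy]$,
$\EE[y^2]$, and the Cauchy--Schwarz inequality, so a nonlinear response is no
harder than a linear one.

\subsection{Summary and outline}

\paragraph{The theorem.}
Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:ridge}
states the theorem, with weaker assumptions than the original and with a rate.

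\paragraph{The proof.}
Section~\ref{sec:proof} derives \eqref{eq:preview} from one exact identity,
Proposition~\ref{prop:identity}, and two standard estimates. These are proved
from scratch in Appendix~\ref{app:lemmas}. Beyond elementary probability, the
only result quoted is the bounded differences inequality.

\paragraph{A conditional version.}
The original proof also describes the optimism conditional on the features.
Appendix~\ref{app:as} recovers this almost sure statement, which is not needed
for the theorem.

\subsection{Related work}

\paragraph{Risk of ridge regression.}
For linear models, the limiting risk was found by \citet{dw} and \citet{hmrt},
among others. \citet{bach} gives a compact derivation from equivalents for one
and two resolvents, and \citet{sd} give quantitative results under four
moments. \citet{cm} and \citet{ms} prove dimension-free bounds under stronger
tail conditions. Misspecified responses are treated by \citet{patildu} and, for
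Lipschitz feature maps, by \citet{sdcl}. The usual route in this literature
expands the risk in the random resolvent and then finds equivalents for the
second-order terms. That is the step we remove.

\paragraph{Leave-one-out arguments.}
Our tools are old. The leave-one-out residual formula underlies the work of
\citet{allen} and \citet{ghw}. The first relation in \eqref{eq:preview} is the
consistency of generalized cross-validation; see \citet{pwrt}.
Lemma~\ref{lem:trace} is a weak form of the first-order equivalent of
\citet{rm}, and we prove it by the method of \citet{sb}. Deleting samples to
study regularized regression also appears in \citet{serdobolskii}, in
\citet{elkaroui}, who deletes features as well, and in the elementary risk upper
bounds of \citet{mr}. \citet{yltz} and \citet{zltl} obtain closed equations for
more general convex estimators under concentration assumptions on the data.
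Proposition~\ref{prop:identity} is a discrete counterpart of Gaussian
integration by parts \citep{stein}, which \citet{bellec} uses to relate training
and prediction errors. Our contribution is the choice of test vector that makes
this identity close after a single deletion.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Three notions of degrees of freedom}

Let $(x_i,y_i) \in \RR^p \times \RR$, $i=0,\dots,n$, be i.i.d., with $n \geq 2$
and $y_i = f(x_i) + \varepsilon_i$. The noise $\varepsilon_i$ is independent of
$x_i$ and has mean zero and variance $\sigma^2>0$. A predictor $\hf$ is trained
on samples $1,\dots,n$, which form the feature matrix $X$ and response vector
$y$. Its fixed-X degrees of freedom is
$\dfF = \sigma^{-2} \sum_{i=1}^n \Cov[y_i, \hf(x_i) \mid X]$. For a linear
smoother, this is the trace of the smoothing matrix. Put
\[
\errR = \EE\big[(y_0 - \hf(x_0))^2\big], \qquad
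\errT = \EE\bigg[\frac1n \sum_{i=1}^n (y_i - \hf(x_i))^2\bigg], \qquad
\optR = \errR - \errT.
\]
The emergent random-X degrees of freedom $\dfR$ is the solution $d \in [0,n-1]$
of
\begin{equation}
\label{eq:match}
\frac{\optR}{\sigma^2} = \frac dn + \frac{d}{n-d-1}.
\end{equation}
The intrinsic version $\dfI$ is obtained in the same way after all responses are
replaced by independent $N(0,\sigma^2)$ variables. Thus $\dfF$ is random, while
$\dfR$ and $\dfI$ are not.

\subsection{From optimism to degrees of freedom}

Let $\omega(s) = 1 + s/2 - \sqrt{1+s^2/4}$ for $s \geq 0$. This is the inverse
of $k(u) = u + u/(1-u)$ on $[0,1)$. Since $k' \geq 2$, the function $\omega$ is
increasing and $\frac12$-Lipschitz. The right side of \eqref{eq:match} lies
between $k(d/n)$ and $k(d/(n-1))$. Hence, whenever $0 \leq \optR < \infty$,
\begin{equation}
\label{eq:omega}
\big| \dfR/n - \omega(\optR/\sigma^2) \big| \leq 1/n.
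\end{equation}

\section{Ridge regression}
\label{sec:ridge}

From now on $\hf(x) = x^\top (X^\top X/n + \lambda I)^{-1} X^\top y/n$, with
$\lambda>0$. We write $\|\cdot\|$ for the Euclidean and operator norms. The
dimension and the data distribution may vary with $n$, subject to the following
conditions for a fixed constant $K \geq 1$.

\begin{assumption}
\label{asm}~
\begin{enumerate}
\item[(a)] We have $p \leq Kn$ and $x_i = \Sigma^{1/2} z_i$, where $\Sigma$ is
deterministic and positive definite with $\|\Sigma\| \leq K\lambda$. The entries
of $z_i$ are independent, with mean zero, variance one, and fourth moment at
most $K$.
\item[(b)] We have $\EE[y_i^4] \leq K$.
\end{enumerate}
\end{assumption}

Let $\beta = \Sigma^{-1} \EE[x_0 f(x_0)]$ be the coefficient vector of the best
linear approximation to $f$, and let $\snl = \EE[(f(x_0) - x_0^\top\beta)^2]$.
Let $\mu_n$ be the unique positive solution of
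\begin{equation}
\label{eq:mu}
\mu_n = \lambda + \frac{\mu_n}{n} \tr[\Sigma(\Sigma + \mu_n I)^{-1}],
\end{equation}
and define
\[
V_n = \frac1n \tr[\Sigma^2 (\Sigma+\mu_n I)^{-2}], \qquad
B_n = \frac{\mu_n^2}{\sigma^2} \beta^\top \Sigma (\Sigma+\mu_n I)^{-2} \beta,
\qquad D_n = 1 - V_n.
\]
Unless stated otherwise, constants in $O(\cdot)$ depend only on $K$ and
$\sigma^2$.

\begin{theorem}
\label{thm}
Under Assumption~\ref{asm}(a), as $n \to \infty$,
\begin{align}
\label{eq:thm-F}
\dfF/n &= 1 - \lambda/\mu_n + o(1) \quad \text{almost surely}, \\
\label{eq:thm-I}
\dfI/n &= \omega\big( (1-\lambda^2/\mu_n^2)(V_n/D_n+1) \big) + O(n^{-1/2}).
\end{align}
If Assumption~\ref{asm}(b) also holds, then
\begin{equation}
\label{eq:thm-R}
\dfR/n = \omega\Big( (1-\lambda^2/\mu_n^2)
\big( B_n/D_n + (V_n/D_n+1)(1+\snl/\sigma^2) \big) \Big) + O(n^{-1/2}).
\end{equation}
\end{theorem}

\citet{pdt} state these three formulas with $o(1)$ errors. They fix $\lambda$,
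take $f$ centered and the entries of $z_i$ i.i.d., and assume bounded moments of
an order above four for these entries, for $f(x_i)$, and for $\varepsilon_i$.
They also keep $p/n$ and the eigenvalues of $\Sigma$ away from zero and
infinity. Those conditions imply Assumption~\ref{asm}, so Theorem~\ref{thm}
contains their theorem. Under their conditions, the optimism also concentrates.

\begin{proposition}
\label{prop:as}
In addition to Assumption~\ref{asm}, suppose that $\lambda\|\Sigma^{-1}\|$ is
bounded, and that $y_i$ and the entries of $z_i$ have bounded moments of order
$4+\delta$ for some $\delta>0$. Let
\[
T = \EE\big[(y_0-\hf(x_0))^2 \mid X,y\big] - \frac1n\sum_{i=1}^n
(y_i-\hf(x_i))^2.
\]
Then $T - \optR \to 0$ and $\EE[T \mid X] - \optR \to 0$ almost surely.
\end{proposition}

\section{A leave-one-out proof}
\label{sec:proof}

\subsection{Whitened coordinates}

Put $\Lambda = \lambda\Sigma^{-1} \succeq I/K$. Then $\hf(x_i) = z_i^\top\hb$,
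where $\hb$ minimizes
\begin{equation}
\label{eq:objective}
\frac1n \sum_{i=1}^n (y_i - z_i^\top b)^2 + b^\top\Lambda b.
\end{equation}
With residuals $r_i = y_i - z_i^\top\hb$, the normal equations are
\begin{equation}
\label{eq:normal}
\Lambda\hb = \frac1n \sum_{i=1}^n r_i z_i.
\end{equation}
Let $\alpha = \EE[y_0z_0] = \Sigma^{1/2}\beta$, which satisfies
$\|\alpha\|^2 \leq \EE[y_0^2]$. The risk of a fixed vector $b$ is
\[
R(b) = \EE[(y_0 - z_0^\top b)^2] = \sigma^2 + \snl + \|b-\alpha\|^2.
\]
In this notation $\errR = \EE[R(\hb)]$ and, by symmetry, $\errT = \EE[r_1^2]$.

For $t \geq 0$, define
\[
M_t = (tI+\Lambda)^{-1}, \qquad \psi(t) = t\,(1 + \tr[M_t]/n).
\]
We have $\|M_t\| \leq K$. The eigenvalues of $tM_t$ lie in $[0,1)$ and increase
with $t$, so $\psi' \geq 1$. Set
\[
\theta = \lambda/\mu_n, \qquad M = M_\theta, \qquad \ob = \theta M\alpha.
\]
Since $\theta M = \Sigma(\Sigma+\mu_nI)^{-1}$, equation \eqref{eq:mu} says
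exactly that $\psi(\theta)=1$. In particular, it has a unique solution, and
$1/(1+K^2) \leq \theta \leq 1$. The same expression for $\theta M$ gives
\begin{equation}
\label{eq:dictionary}
R(\ob) = \sigma^2 + \snl + \sigma^2B_n, \qquad
V_n = \theta^2\tr[M^2]/n, \qquad
D_n \geq 1 - \tr[\theta M]/n = \theta.
\end{equation}

\subsection{Leaving out one sample}

Let $S = \frac1n\sum_{i=1}^n z_iz_i^\top$ and $G = (S+\Lambda)^{-1}$. Define
$G_-$ and $\hb_-$ by deleting the term $i=1$ from $S$ and from
\eqref{eq:objective}, keeping the factor $1/n$. They are independent of
$(z_1,y_1)$, and $0 \preceq G \preceq G_- \preceq \Lambda^{-1} \preceq KI$. For
a $p \times p$ matrix $A$, write
\[
Q(A) = \frac1n z_1^\top A G_- z_1, \qquad
w = \frac{1}{1+Q(I)} \in (0,1], \qquad
e = y_1 - z_1^\top\hb_-.
\]
The usual leave-one-out formulas are
\begin{equation}
\label{eq:loo}
\hb - \hb_- = \frac{r_1}{n} G_- z_1, \qquad r_1 = we, \qquad Gz_1 = wG_-z_1.
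\end{equation}
The first comes from subtracting the two sets of normal equations. Multiplying
it by $z_1^\top$ gives $e - r_1 = r_1Q(I)$, which is the second. The third comes
from applying $G_- - G = Gz_1z_1^\top G_-/n$ to $z_1$.

We need two estimates, proved in Appendix~\ref{app:lemmas}. The first says that
one sample has little influence on the fit. The second concerns the features
alone.

\begin{lemma}
\label{lem:stability}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(i)] $\EE[(z_1^\top u)^4] \leq 3K\,\EE\|u\|^4$ for every random vector $u$
independent of $z_1$.
\item[(ii)] The fourth moments of $\|\hb\|$, $\|\hb_-\|$, and $e$ are $O(1)$.
\item[(iii)] $\EE[h(\hb) - h(\hb_-)] = O(n^{-1/2})$ for every deterministic
quadratic function $h$ that satisfies $\|\nabla h(b)\| = O(1+\|b\|)$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:trace}
Under Assumption~\ref{asm}(a), both $w-\theta$ and $Q(M) - \tr[M^2]/n$ have
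$L^2$ norm $O(n^{-1/2})$.
\end{lemma}

\subsection{An equation for the prediction error}

We pair the normal equations with the vector $\phi(\hb)$, where
\[
\phi(b) = M(b + \ob - 2\alpha).
\]
The reason for this choice is the difference of squares
\begin{equation}
\label{eq:squares}
R(b) - R(\ob) = (b+\ob-2\alpha)^\top(b-\ob) = \phi(b)^\top M^{-1}(b-\ob).
\end{equation}
Write $g(b) = (\alpha-b)^\top\phi(b)$ and $\xi = z_1^\top\phi(\hb_-)$.

\begin{proposition}
\label{prop:identity}
Under Assumption~\ref{asm},
\begin{equation}
\label{eq:identity}
\errR = R(\ob) + \EE[r_1^2\,Q(M)] + \EE[(w-\theta)\,e\,\xi]
+ \theta\,\EE[g(\hb_-) - g(\hb)].
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:normal} and $M^{-1}\ob = \theta\alpha$,
\[
M^{-1}(\hb-\ob) = \frac1n\sum_{i=1}^n r_iz_i - \theta(\alpha-\hb).
\]
Insert this into \eqref{eq:squares} and take expectations. The samples are
exchangeable, so
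\[
\errR - R(\ob) = \EE[r_1 z_1^\top\phi(\hb)] - \theta\,\EE[g(\hb)].
\]
By \eqref{eq:loo}, $z_1^\top\phi(\hb) = \xi + r_1Q(M)$, and therefore
\[
r_1 z_1^\top\phi(\hb) = r_1^2\,Q(M) + (w-\theta)\,e\,\xi + \theta\,e\,\xi.
\]
Finally, $\EE[ez_1 \mid \hb_-] = \alpha - \hb_-$, which gives
$\EE[e\xi] = \EE[g(\hb_-)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\paragraph{Emergent random-X degrees of freedom.}
By Lemma~\ref{lem:stability}(i) and (ii), the variables $e$, $r_1=we$, and $\xi$
have bounded fourth moments. So $e^2$, $r_1^2$, and $e\xi$ are bounded in $L^2$.
In an expectation against any of these three, Lemma~\ref{lem:trace} and the
Cauchy--Schwarz inequality let us replace $w$ by $\theta$, $w^2$ by $\theta^2$,
or $Q(M)$ by $\tr[M^2]/n$, at a cost of $O(n^{-1/2})$. Also,
Lemma~\ref{lem:stability}(iii) applies to $R$ and to $g$. Hence
\[
\errT = \EE[w^2e^2] = \theta^2\,\EE[R(\hb_-)] + O(n^{-1/2})
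= \theta^2\,\errR + O(n^{-1/2}).
\]
For the same reasons, the last two terms of \eqref{eq:identity} are
$O(n^{-1/2})$, and that identity becomes
\[
\errR = R(\ob) + \frac{\tr[M^2]}{n}\,\errT + O(n^{-1/2})
= R(\ob) + V_n\,\errR + O(n^{-1/2}).
\]
This proves \eqref{eq:preview}. As $D_n \geq 1/(1+K^2)$, we may solve to get
$\errR = R(\ob)/D_n + O(n^{-1/2})$. By \eqref{eq:dictionary},
\[
\frac{\optR}{\sigma^2}
= (1-\theta^2)\,\frac{B_n + 1 + \snl/\sigma^2}{D_n} + O(n^{-1/2}).
\]
The optimism is nonnegative, because $\hb$ minimizes \eqref{eq:objective} and so
\[
\errT + \EE[\hb^\top\Lambda\hb] \leq \min_b\,\{R(b) + b^\top\Lambda b\}
\leq \errR + \EE[\hb^\top\Lambda\hb].
\]
Now \eqref{eq:thm-R} follows from \eqref{eq:omega}, the Lipschitz property of
$\omega$, and $1/D_n = V_n/D_n + 1$.

\paragraph{Intrinsic random-X degrees of freedom.}
Pure noise satisfies Assumption~\ref{asm}(b) once $K$ is enlarged to be at least
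$3\sigma^4$, and it has $B_n = \snl = 0$. Thus \eqref{eq:thm-I} is a case of
\eqref{eq:thm-R}.

\paragraph{Fixed-X degrees of freedom.}
The trace of the smoothing matrix is $\dfF = \tr[SG]$. By symmetry,
\eqref{eq:loo}, and Lemma~\ref{lem:trace},
\[
\EE[\dfF]/n = \EE[wQ(I)] = 1 - \EE[w] = 1 - \theta + O(n^{-1/2}).
\]
We now use the bounded differences inequality \citep{mcdiarmid}: if a function
$F$ of at most $n$ independent random elements changes by at most $c$ when any
one of them is replaced, then
\begin{equation}
\label{eq:mcdiarmid}
\PP(|F - \EE F| \geq s) \leq 2\exp\big({-2s^2/(nc^2)}\big) \text{ for all } s>0,
\quad \text{and hence} \quad \Var[F] \leq nc^2.
\end{equation}
We have $\dfF = p - \tr[\Lambda^{1/2}G\Lambda^{1/2}]$. The matrix
$\Lambda^{1/2}(G_- - G)\Lambda^{1/2}$ has rank at most one and lies between $0$
and $I$. So deleting a sample lowers $\dfF$ by an amount in $[0,1]$, and
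\eqref{eq:mcdiarmid} applies with $c=1$. Taking $s = n^{3/4}$, the
Borel--Cantelli lemma gives \eqref{eq:thm-F}. \qed

\section{Discussion}

The proof explains the form of the answer. Each training point perturbs the fit
in proportion to its residual, whatever the source of that residual. These
perturbations add $\errT\tr[M^2]/n \approx V_n\,\errR$ to the prediction error.
Noise, misspecification, and shrinkage bias are therefore all amplified by the
same factor $1/D_n$. Independence of the entries of $z_i$ is used only for the
variance bound \eqref{eq:quadratic} below, so Theorem~\ref{thm} holds for any
$z_i$ with $\EE[z_iz_i^\top]=I$ that satisfies that bound.

\citet{pdt} also give results for the lasso and other convex penalties, in a
linear model with isotropic Gaussian features, and for ridgeless regression. We
do not reprove these. At $\lambda=0$, moment assumptions alone do not control
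the unconditional optimism. For example, let $Z$ be the matrix with rows
$z_1,\dots,z_n$, and let its entries be i.i.d.\ copies of $\pm c\exp(-1/U)$,
with an independent fair sign, $U$ uniform on $(0,1)$, and $c$ chosen for unit
variance. For $p<n$, least squares on pure noise has prediction error
$\sigma^2(1+\EE\tr[(Z^\top Z)^{-1}])$. For every $m \geq 1$, with probability at
least $m^{-n}$,
\[
\tr[(Z^\top Z)^{-1}] \geq 1/(Z^\top Z)_{11} \geq \exp(2m)/(nc^2).
\]
Letting $m\to\infty$ shows that the expectation is infinite. The ridgeless
formulas therefore need either conditioning on $X$ or a further assumption.

\appendix

\section{Proofs for Section~\ref{sec:proof}}
\label{app:lemmas}

For a deterministic matrix $A$, the summands in
\[
z_1^\top Az_1 - \tr[A] = \sum_j A_{jj}(z_{1j}^2-1)
+ \sum_{j<l}(A_{jl}+A_{lj})z_{1j}z_{1l}
\]
are centered and uncorrelated. With $\|\cdot\|_F$ the Frobenius norm, it follows
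that
\begin{equation}
\label{eq:quadratic}
\Var[z_1^\top Az_1] \leq 2K\|A\|_F^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stability}}

For (i), condition on $u$ and take $A = uu^\top$ in \eqref{eq:quadratic}.

For (ii), compare each objective with its value at $b=0$. This bounds both
$\|\hb\|^2$ and $\|\hb_-\|^2$ by $(K/n)\sum_{i=1}^n y_i^2$, whose second moment
is at most $K^3$. The bound on $e$ then follows from (i).

For (iii), use \eqref{eq:loo}, $G_-^2 \preceq KG_-$, and $w^2Q(I) \leq 1$ to get
\begin{equation}
\label{eq:step}
\|\hb-\hb_-\|^2 \leq Kw^2Q(I)\,e^2/n \leq Ke^2/n.
\end{equation}
Hence $|h(\hb)-h(\hb_-)| = O(n^{-1/2})\,(1+\|\hb\|+\|\hb_-\|)\,|e|$. The claim
follows from (ii) and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

Let $A$ be any deterministic matrix with $\|A\| = O(1)$. Since $G_- - G$ has
rank at most one and norm at most $K$,
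\begin{equation}
\label{eq:rank}
|\tr[AG_-] - \tr[AG]| \leq K\|A\|.
\end{equation}

\paragraph{Variance.}
Given $G_-$, the variable $Q(A)$ has mean $\tr[AG_-]/n = O(1)$. By
\eqref{eq:quadratic}, its conditional variance is at most
$2Kp\|AG_-\|^2/n^2 = O(1/n)$. Replacing one sample amounts to a deletion and an
insertion. As in \eqref{eq:rank}, this changes the conditional mean by at most
$2K\|A\|/n$. So \eqref{eq:mcdiarmid} gives
\begin{equation}
\label{eq:variance}
\Var[Q(A)] = O(1/n), \qquad \|Q(A)\|_{L^2} = O(1).
\end{equation}

\paragraph{Mean.}
Fix a deterministic $t \in [0,1]$. From $M_t - G = G(S-tI)M_t$, symmetry, and
$Gz_1 = wG_-z_1$,
\[
\frac1n\tr[AM_t] - \frac1n\EE\tr[AG]
= \EE[w\,Q(M_tA)] - \frac tn\,\EE\tr[M_tAG].
\]
Replace $G$ by $G_-$ in both traces using \eqref{eq:rank}, and then apply
\eqref{eq:variance} to $M_tA$. This gives
\begin{equation}
\label{eq:mean}
\frac1n\tr[AM_t] - \EE[Q(A)] = \EE[(w-t)\,Q(M_tA)] + O(1/n)
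= O\big(\|w-t\|_{L^2} + 1/n\big).
\end{equation}

\paragraph{Fixed point.}
Take $t = 1/(1+\EE[Q(I)])$. Then $|w-t| \leq |Q(I)-\EE[Q(I)]|$, so
$\|w-t\|_{L^2} = O(n^{-1/2})$ by \eqref{eq:variance}. With $A=I$, equation
\eqref{eq:mean} now gives $\psi(t) = 1 + O(n^{-1/2})$. Because $\psi(\theta)=1$
and $\psi' \geq 1$, we get $|t-\theta| = O(n^{-1/2})$, and hence
$\|w-\theta\|_{L^2} = O(n^{-1/2})$. The claim about $Q(M)$ follows from
\eqref{eq:variance} and \eqref{eq:mean} with $t=\theta$ and $A=M$. \qed

\section{Proof of Proposition~\ref{prop:as}}
\label{app:as}

Here constants may also depend on $\delta$ and on the additional bounds assumed.
We use the inequality of \citet{burkholder}, combined with Minkowski's
inequality: for $s \geq 2$ and martingale differences $\Delta_j$,
\begin{equation}
\label{eq:burkholder}
\Big\|\sum_j \Delta_j\Big\|_{L^s}^2 \leq C_s\sum_j\|\Delta_j\|_{L^s}^2.
\end{equation}
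Put $q = 2+\delta/2$. Applied to the coordinates of $z_1$, this gives
$\EE|z_1^\top u|^{2q} = O(\EE\|u\|^{2q})$ for $u$ independent of $z_1$. As in
Lemma~\ref{lem:stability}(ii), both $\|\hb_-\|$ and $e$ are then bounded in
$L^{2q}$.

Let $J$ and $J_-$ be the minimum values of \eqref{eq:objective} with and without
the first sample. Then $0 \leq J-J_- \leq e^2/n$. Let
$h(b) = R(b) + b^\top\Lambda b$, a quadratic with bounded Hessian and bounded
gradient at zero. We have $T = h(\hb) - J$, and $T_- = h(\hb_-) - J_-$ does not
involve the first sample. Expanding $h$ around $\hb_-$ and using \eqref{eq:loo}
and \eqref{eq:step},
\[
|T-T_-| \leq \frac1n\,|e|\,\big|z_1^\top G_-\nabla h(\hb_-)\big| + O(e^2/n).
\]
By the Cauchy--Schwarz inequality, $\|T-T_-\|_{L^q} = O(1/n)$. By symmetry, the
same holds for the variable $T_{-i}$ obtained by deleting sample $i$.

Let $\EE_i$ denote expectation given samples $1,\dots,i$. The martingale
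differences $(\EE_i-\EE_{i-1})T = (\EE_i-\EE_{i-1})(T-T_{-i})$ have $L^q$ norm
$O(1/n)$ and sum to $T-\optR$. So \eqref{eq:burkholder} gives
$\EE|T-\optR|^q = O(n^{-q/2})$. By Jensen's inequality, the same bound holds
with $\EE[T \mid X]$ in place of $T$. These bounds are summable in $n$ because
$q>2$, which proves both claims. \qed

\end{document}
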